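\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf A Sharp Threshold for Conditioning in Planar Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-field Ising models on planar and $K_5$-minor-free graphs admit polynomial-time inference and sampling. We determine how many observed spins, or nonzero fields, they can take before this fails. With $k$ of the $N$ spins observed, a classical expansion takes time $2^k\poly(N)$, while the classical reductions exclude only $2^{o(\sqrt k)}\poly(N)$. We close this gap. Under the randomized Exponential Time Hypothesis, approximate sampling, approximate inference and finding a most likely configuration cannot be done in time $2^{o(k)}\poly(N)$, even for a uniform planar antiferromagnet at any fixed temperature. The threshold for polynomial time is $k=\Theta(\log N)$. For exact inference, the base $2$ is optimal under the Strong Exponential Time Hypothesis, even for a uniform ferromagnet. The main tool is a planar zero-field model with $O(b)$ observed spins whose ground-state energy is an arbitrary prescribed function of $b$ spins on its outer face.
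\end{abstract}

\section{Introduction}

An Ising model on a graph $G=(V,E)$ with $N$ vertices, couplings $J$ and fields $\mu$ gives a configuration $X\in\{\pm1\}^V$ the weight
\begin{equation}
\W(X)=\exp\Bigl(\sum_{v\in V}\mu_vx_v+\sum_{e=\{v,w\}\in E}J_ex_vx_w\Bigr).
\end{equation}
A \emph{condition} $S$ fixes the values of $k$ spins, which we call \emph{observed spins} or \emph{pins}. Let
\begin{equation}
Z_{|S}=\sum_{X\text{ agrees with }S}\W(X),\qquad
\mathbb P(X\mid S)=\frac{\W(X)}{Z_{|S}}\quad\text{for $X$ agreeing with $S$}.
\end{equation}
We study \emph{inference} (computing $Z_{|S}$), \emph{sampling} from $\mathbb P(\cdot\mid S)$, and \emph{MAP} (finding a most likely $X$ given $S$). Unless stated otherwise $\mu=0$. The numbers $e^{J_e}$ and $e^{\mu_v}$ in an input are rational.

\textbf{Related work.}
Without pins, planar zero-field models are solved by Pfaffians \cite{kasteleyn,fisher}. Likhosherstov, Maximov and Chertkov \cite{lmc} extended inference and sampling to graphs glued from planar and bounded-size pieces along at most three vertices, which include all $K_5$-minor-free graphs. They also pointed to the open problem of describing the tractable families $\langle G,\mu,J\rangle$.

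Their algorithm relies on conditioning, but only on a \emph{connected} set of spins, which can be contracted to one vertex. Similar restrictions appear elsewhere. Fields are allowed on a single face in \cite{sk}, and the autoregressive sampler of \cite{liu} must reveal the spins in an order that preserves planarity. At the other extreme, planar models with a field at every vertex are NP-hard \cite{barahona}; see \cite{gz} for recent results on approximating them.

Between these extremes lies the usual query to a graphical model, in which $k$ spins at arbitrary positions are observed. Expanding the condition into spin correlations gives time $2^k\poly(N)$ (Lemma~\ref{lem:upper}). The standard way to planarize a model on $n$ spins spends a constant number of pins on each of $\Theta(n^2)$ crossings, so it gives a lower bound of only $2^{\Omega(\sqrt k)}$. For fields at all $k=N$ vertices the square root is correct, since the junction tree algorithm takes time $2^{O(\sqrt N)}$. One could therefore hope for time $2^{O(\sqrt k)}\poly(N)$, which would make $\log^2N$ observations tractable. To our knowledge this had not been decided.

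\textbf{Contribution.}
We show that no such algorithm exists under standard hypotheses.

First, we prove that every function of $b$ spins on the outer face can be realized by a planar model with $8b+4$ pins and size $2^{O(b)}$ (Theorem~\ref{th:table}). In particular, $b$ wires can cross $b$ other wires using $O(b)$ pins in place of $\Theta(b^2)$. Any pairwise model on $n$ spins can then be planarized with $O(n^2/b)$ pins (Theorem~\ref{th:planarize}).

Second, we deduce that sampling, approximate inference and MAP need time exponential in $k$, and that polynomial time ends at $k=\Theta(\log N)$ (Theorem~\ref{th:eth}). The same threshold governs inference and sampling in every minor-closed family that is tractable at zero field and has unbounded treewidth (Corollary~\ref{cor:minor}).

Third, we show that for exact inference $2^k$ cannot be replaced by $(2-\varepsilon)^k$ (Theorem~\ref{th:seth}).

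\textbf{Relation to other reductions.}
The closest result we know is due to Marx, Pilipczuk and Pilipczuk \cite{mpp}, who excluded time $2^{o(k)}\poly(N)$ for planar Steiner Tree with $k$ terminals. We follow their plan of arranging a few exponentially large gadgets, each with few terminals, in the plane. The idea that one dual curve can record on which side it has passed each terminal comes from the cut sparsifier lower bound of Karpov, Pilipczuk and Zych-Pawlewicz \cite{kpz}.

That idea alone cannot give hardness, because cut problems are ferromagnetic, and ferromagnetic MAP is easy with any number of pins \cite{gps}. The prescribed function appears only as a small perturbation of a large submodular term. Our two new steps are to control the curve from the outer face, and to cancel the large term exactly with a second curve.

In Section~\ref{sec:exact} we use a signed crossover as in \cite{cg}, the cancellation of its sign along doubled wires as in \cite{cx}, and interpolation by stretching edges \cite{jvw}.

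\textbf{Structure.}
Section~\ref{sec:main} states and proves the two construction theorems. Section~\ref{sec:threshold} applies them to sampling, approximate inference and MAP. Section~\ref{sec:exact} treats exact inference, and Section~\ref{sec:concl} concludes. The appendix proves the upper bound.

\section{Construction}\label{sec:main}

Subsection~\ref{sec:statement} states the results. Subsection~\ref{sec:walls} turns systems of disjoint paths into domain walls. Subsection~\ref{sec:reader} builds a wall that reads a sequence of spins, and subsection~\ref{sec:cancel} combines two such walls.

\subsection{Gadgets and the main result}\label{sec:statement}

In this section edges have integer \emph{costs} $c_e$ of either sign, and the \emph{energy} is
\[
\E(X)=\sum_{e=\{v,w\}}c_e\,\mathbf 1[x_v\ne x_w].
\]
For $J_e=c_e/2$ we have $\W\propto e^{-\E}$. Parallel edges can be merged by adding their costs, and loops can be dropped.

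A \emph{gadget} is a graph with costs, drawn without crossings in a disc. Some of its spins are pinned. Some unpinned spins, the \emph{terminals}, lie on the boundary of the disc, and the rest of the drawing lies inside. The gadget \emph{realizes} a function $T$ of the terminals if the minimum of $\E$ over all other unpinned spins equals $T$ plus a constant. In all our constructions this constant is computed along with the gadget.

\begin{theorem}\label{th:table}
Let $B\ge1$. Every function $T:\{\pm1\}^b\to\{0,\dots,B\}$ is realized by a gadget with terminals $u_1,\dots,u_b$ in this cyclic order, $8b+4$ pins, $2^{O(b)}$ spins, and costs of absolute value at most $2^{O(b)}B$. The gadget can be built in time $2^{O(b)}\poly(\log 2B)$.
\end{theorem}

\begin{theorem}\label{th:planarize}
Let $f(y)=\sum_if_i(y_i)+\sum_{i<j}f_{ij}(y_i,y_j)$ be a function of $n$ spins whose terms take values in $\{0,\dots,B\}$, and let $1\le b\le n/2$. In time $2^{O(b)}\poly(n,B)$ one can build a planar zero-field model with
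\[
\text{at most }72n^2/b\text{ pins},\qquad 2^{O(b)}n^2\text{ spins},\qquad |c_e|\le 2^{O(b)}n^2B,
\]
and with $n$ distinguished spins, such that the minimum energy when these spins equal $y$ is $f(y)$ plus a known constant.
\end{theorem}

\begin{proof}[Proof, assuming Theorem~\ref{th:table}]
Split the variables into $g=\lceil n/b\rceil\le 2n/b$ groups of size $b$, adding dummy variables if necessary. Draw $g$ straight lines in general position, one for each group. The crossings cut each line into segments, two of which are unbounded. Give each segment its own copy of the $b$ spins of its group, placed in a row across the segment. Assign each term of $f$ to one crossing whose two groups contain its variables.

Replace each crossing by a gadget of Theorem~\ref{th:table} whose terminals are the $4b$ spins of the four incident segments. If the two copies of either group disagree, its function has value $n^2B+1$. Otherwise its value is the sum of the assigned terms. The resulting graph is planar, and it has $\binom g2(32b+4)\le72n^2/b$ pins.

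Distinguish one copy of each group. If all copies agree with $y$, the gadget functions sum to $f(y)\le n^2B$. If some copies disagree, they sum to more than $n^2B$.
\end{proof}

The rest of this section proves Theorem~\ref{th:table}.

\subsection{Routings as domain walls}\label{sec:walls}

A \emph{network} is a directed graph with integer edge costs, drawn without crossings in a disc. Edges with one end on the boundary are \emph{ports}. Every interior vertex has one or two incoming edges and one or two outgoing edges, and the incoming edges are consecutive around it. A \emph{routing} is a set of edges that contains, at each interior vertex, either no edge or exactly one incoming and one outgoing edge. In an acyclic network, a routing is a family of vertex-disjoint directed paths between ports.

Put a spin on each face, that is, on each component of the disc minus the drawing. The \emph{walls} $F(X)$ of a configuration $X$ are the edges with different spins on their two sides. The set $F(X)$ has even degree at every interior vertex. Conversely, every such edge set is the wall set of exactly two configurations, $X$ and $-X$.

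\begin{lemma}\label{lem:walls}
For every network there is a planar zero-field model on its faces with the following property. Fix the spins of any set of faces. If some routing is compatible with these spins, then the minimum energy equals the minimum cost of a compatible routing. The costs of the model are $O(1+\sum_e|c_e|)$.
\end{lemma}

\begin{proof}
Split each vertex of degree four into two vertices joined by an edge of cost zero, with the incoming edges at its tail and the outgoing edges at its head. This preserves planarity, the faces and the routings.

At a vertex of degree three, let $e_1,e_2$ be the two edges that both enter or both leave, and let $e_0$ be the third. Write $f_e=\mathbf 1[e\in F(X)]$. Of the four even patterns at this vertex, only $\{e_1,e_2\}$ is forbidden in a routing. The quantity
\begin{equation}\label{eq:defect}
f_{e_1}+f_{e_2}-f_{e_0}
\end{equation}
equals $2$ on that pattern and $0$ on the other three. (This is an instance of the fact, used in \cite{lmc}, that a flip-invariant function of three spins is pairwise.)

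Let $M=1+\sum_e|c_e|$, and add to $\sum_ec_ef_e$ the sum of \eqref{eq:defect} over all vertices of degree three, multiplied by $M$. The result is linear in the $f_e$, so it is an energy on the planar dual. It equals the cost on routings, and on all other wall sets it exceeds the cost of every routing.
\end{proof}

We also need the standard fact that Monge matrices are distance matrices of planar networks; see for example \cite{gn}.

\begin{lemma}\label{lem:monge}
Let $P,Q$ be finite ordered sets and let $w:P\times Q\to\mathbb Z$. Suppose that $w(p',q)-w(p,q)$ is nonincreasing in $q$ whenever $p<p'$. Then there is an acyclic network with $|P||Q|$ interior vertices, inputs $P$ on the left and outputs $Q$ on the right, both increasing from bottom to top, in which the cheapest path from $p$ to $q$ costs $w(p,q)$.
\end{lemma}

\begin{proof}
Take a grid whose rows $P$ increase upwards and whose columns $Q$ increase to the right. Direct its edges rightwards and downwards. Input $p$ enters row $p$ at cost $w(p,\min Q)$. Output $q$ leaves the bottom of column $q$ and bends to the right. Vertical edges and outputs cost zero. In row $p$, the edge into column $q$ from the preceding column $q^-$ costs $w(p,q)-w(p,q^-)$.

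By the hypothesis, this cost does not decrease when one moves to a lower row. So a cheapest path from $p$ to $q$ stays in row $p$ until column $q$, and its cost telescopes to $w(p,q)$.
\end{proof}

\subsection{Reading spins with one wall}\label{sec:reader}

The next gadget has one long wall, whose height records the spins that it has passed. For spins $\xi_1,\dots,\xi_m$, let
\[
p_i=\sum_{j\le i}2^{j-1}\xi_j,\qquad p_0=0 .
\]
Let $L_i$ be the set of possible values of $p_i$. Thus $L_0=\{0\}$, and for $i\ge1$ the set $L_i$ consists of the odd integers of absolute value less than $2^i$. The number $p_i$ determines $\xi_1,\dots,\xi_i$, and $\sgn p_i=\xi_i$.

\begin{lemma}[Reader]\label{lem:reader}
Place terminals $\xi_1,\dots,\xi_m$ from left to right, each on the top or the bottom side of a rectangle. Let $B\ge1$ and $T:\{\pm1\}^m\to\{0,\dots,B\}$. Let $D_2,\dots,D_m\ge0$ and $K_1,\dots,K_m$ be integers with
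\begin{equation}\label{eq:steep}
K_i\ge B+\sum_{j>i}K_j\qquad(1\le i\le m).
\end{equation}
Then the function
\begin{equation}\label{eq:reader}
T(\xi)-\sum_{i=1}^mK_i\,\xi_i\,p_{i-1}-\sum_{i=2}^mD_i\,\xi_{i-1}\xi_i
\end{equation}
is realized by a gadget with $2m+2$ pins, $O(4^m)$ spins, and costs of absolute value at most $2^{O(m)}\max(K_1,D_2,\dots,D_m)$.
\end{lemma}

\begin{proof}
We build an acyclic network from left to right in $m$ stages and then apply Lemma~\ref{lem:walls}. After stage $i$ there are parallel \emph{tracks} directed to the right, labelled by $L_i$ from bottom to top. The single track $L_0$ is a port on the left side. After the last stage, the track with label $p_m(\xi)$ has an edge of cost $T(\xi)$. All tracks then merge, two adjacent ones at a time, into one port on the right side. Edges whose cost is not specified cost zero. Each stage consists of a switch followed by a selector.

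\smallskip\noindent\textbf{1. The switch.}
Set $D_1=0$. For $p\in L_{i-1}$, $q\in L_i$ and $s=\sgn q$, put
\[
w_i(p,q)=K_i\,\bigl|q-s2^{i-1}-p\bigr|-s\,(K_ip+D_i\sgn p).
\]
We check the hypothesis of Lemma~\ref{lem:monge}. Let $p<p'$ and $r=q-s2^{i-1}$. Then
\[
w_i(p',q)-w_i(p,q)=K_i\bigl(|r-p'|-|r-p|\bigr)-sa,
\]
where $a\ge K_i(p'-p)$ does not depend on $q$. The first term is nonincreasing in $r$ and has absolute value at most $K_i(p'-p)$. So the difference is nonincreasing and nonnegative on $q<0$, and it is nonincreasing and nonpositive on $q>0$. The switch is the network that Lemma~\ref{lem:monge} gives for $w_i$.

\smallskip\noindent\textbf{2. The selector.}
Suppose $\xi_i$ is on the bottom side, and let $h=2^{i-1}$. Draw a directed path $\Gamma_i$ as in Figure~\ref{fig:selector}. It enters from the bottom side, ascends across the $h$ negative tracks, turns right between tracks $-1$ and $1$, and descends across the negative tracks to leave through the bottom side. Its crossings with tracks are vertices, so it has $2h+1$ edges.

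Call the $h$ track edges between its two columns \emph{rungs}. The rungs cut the region enclosed by $\Gamma_i$ into $h+1$ faces. The lowest face is the terminal $\xi_i$, and the highest is pinned to $+1$. Each edge of $\Gamma_i$ costs $\Lambda$, and each rung costs $\Lambda_i=(2h+1)\Lambda$. Here $\Lambda$ is one more than twice the total absolute cost of all edges outside the selectors.

If $\xi_i$ is on the top side, use the mirror image: $\Gamma_i$ comes from the top, it crosses the positive tracks, and the face farthest from the terminal is pinned to $-1$.

\begin{figure}[h]
\begin{verbatim}
          track  3  ----------------------------->
          track  1  ----------------------------->
                             +---->----+
                             ^ pin +1  v
          track -1  ---------+---->----+--------->
                             ^         v
          track -3  ---------+---->----+--------->
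                     pin -1  ^  xi_2   v  pin -1
          boundary  =========+=========+==========
\end{verbatim}
\caption{The selector of stage $2$, with its terminal on the bottom side.}
\label{fig:selector}
\end{figure}

\noindent\textbf{3. The remaining pins.}
The $2m+2$ ports cut the boundary into $2m+2$ arcs. These lie in distinct faces because the network is connected, and $m$ of those faces are terminals. The left and right ports divide the boundary into an upper and a lower part. Pin the nonterminal faces of the upper part to $+1$ and those of the lower part to $-1$. Together with the $m$ pins inside the selectors, this gives $2m+2$ pins.

Every compatible routing uses the left and right ports, and it uses either both ports of $\Gamma_i$ or neither. By conservation of flow, exactly one path passes through each switch.

\smallskip\noindent\textbf{4. What a selector enforces.}
Consider a selector with its terminal on the bottom side.

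If $\xi_i=-1$, the ports of $\Gamma_i$ are unused. The number of used rungs is odd, because the face beyond the last rung is pinned to $+1$. The single path must therefore arrive on a negative track and use one rung. Going straight costs $\Lambda_i$, and any other route costs at least $\Lambda_i+\Lambda$.

If $\xi_i=+1$, the ports are used and the number of used rungs is even. Using two or more costs at least $2\Lambda_i$. If none is used, the path from the entering port must climb the whole first column, which blocks all negative tracks. The path from the switch then runs straight along a positive track. The first path must end at the leaving port, so it is exactly $\Gamma_i$, and the cost is $\Lambda_i$.

Selectors on the top side behave symmetrically. In all cases, the selector costs $\Lambda_i$ when the main path runs straight along a track of sign $\xi_i$ in the manner just described. Every other compatible routing costs at least $\Lambda$ more there. Conversely, any choice of tracks $q_i\in L_i$ with $\sgn q_i=\xi_i$ gives a routing compatible with all pins and terminals.

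By the choice of $\Lambda$, the minimum cost is thus $\sum_i\Lambda_i$ plus
\begin{equation}\label{eq:chain}
\min\Bigl\{\,T(q_m)+\sum_{i=1}^mw_i(q_{i-1},q_i)\;:\;q_0=0,\ q_i\in L_i,\ \sgn q_i=\xi_i\Bigr\},
\end{equation}
where $T$ is regarded as a function on $L_m$.

\smallskip\noindent\textbf{5. The optimal tracks.}
The choice $q_i=p_i$ gives the value \eqref{eq:reader}. For any other admissible choice, put $d_i=|q_i-\xi_i2^{i-1}-q_{i-1}|$, so that $|q_i-p_i|\le d_1+\dots+d_i$. The terms with $D_i$ are the same for all admissible choices, and $|T(q_m)-T(p_m)|\le B|q_m-p_m|$. Hence the value of this choice minus \eqref{eq:reader} is at least
\[
\sum_iK_id_i-\sum_iK_i|q_{i-1}-p_{i-1}|-B|q_m-p_m|
\;\ge\;\sum_id_i\Bigl(K_i-\sum_{j>i}K_j-B\Bigr)\;\ge\;0 .
\]
So \eqref{eq:chain} equals \eqref{eq:reader}. Lemma~\ref{lem:walls} turns the network into a gadget, with each terminal placed on its boundary arc. Stage $i$ has $O(4^i)$ vertices, and the bounds on size and costs follow.
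\end{proof}

\subsection{Cancelling the quadratic term}\label{sec:cancel}

By \eqref{eq:steep}, the sum with coefficients $K_i$ in \eqref{eq:reader} dominates $T$. We cancel it with a second reader placed above the first. The terms with $D_i$ carry the input spins across the first reader to the second.

\begin{proof}[Proof of Theorem~\ref{th:table}]
Let $C_i=12^{\,b-i}B$, so that $C_i=B+11\sum_{j>i}C_j$. Take two readers with $m=2b$.

The \emph{lower reader} has terminals $u_1,v_1,\dots,u_b,v_b$, with the $u_i$ on the bottom side and the $v_i$ on the top side. Its table is $T(u)$, and its parameters are
\[
K_{2i-1}=2C_i,\qquad K_{2i}=C_i,\qquad D_{2i}=D,\qquad D_{2i-1}=0,
\]
with $D$ chosen below.

The \emph{upper reader} has terminals $\bar v_1,v_1,\dots,\bar v_b,v_b$, all on the bottom side. Its table and all its $D_i$ are zero, and
\[
K_{2i-1}=10C_i,\qquad K_{2i}=C_i .
\]
Both readers satisfy \eqref{eq:steep}. Stack the two rectangles and identify the two copies of each $v_i$. Join $\bar v_i$ to $v_i$ along the common side by an edge of cost $-D$. The result is a planar gadget with terminals $u_1,\dots,u_b$ and $2(4b+2)$ pins.

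Minimize first over the interiors of the readers. By Lemma~\ref{lem:reader}, what remains is a constant, the terms
\[
-D\sum_iu_iv_i-D\sum_i\mathbf 1[\bar v_i\ne v_i],
\]
and other terms of total absolute value at most $2^{O(b)}B$ that do not involve $D$. Take $D=2^{O(b)}B$ larger than twice this bound. Then for every $u$ the minimum is attained at $v=u$ and $\bar v=-u$.

It remains to evaluate \eqref{eq:reader} there. Put $Y_i=\sum_{j<i}4^{j-1}u_j$. In the lower reader, $p_{2i-2}=3Y_i$ and $p_{2i-1}=3Y_i+4^{i-1}u_i$. Up to a constant, its stages $2i-1$ and $2i$ contribute
\[
-2C_iu_i\cdot3Y_i-C_iu_i\cdot3Y_i=-9C_iu_iY_i .
\]
In the upper reader, $p_{2i-2}=Y_i$ and $p_{2i-1}=Y_i-4^{i-1}u_i$. Up to a constant, the same two stages contribute
\[
10C_iu_iY_i-C_iu_iY_i=9C_iu_iY_i .
\]
These cancel, leaving $T(u)$ plus a constant. The bounds on size, costs and time follow from the construction in Lemma~\ref{lem:reader}.
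\end{proof}

\section{Application: the threshold for sampling and approximate inference}\label{sec:threshold}

We first record the upper bound. It is not new in substance: it rests on the classical device of writing a product of spins as a product along edges \cite{mpw}. The appendix gives a proof.

\begin{lemma}\label{lem:upper}
Consider an Ising model on a graph $G$ in which at most $k$ vertices are pinned or carry a nonzero field. Exact inference and exact sampling reduce to $2^k\poly(N)$ computations of unconditioned zero-field partition functions on $G$ or its components. A connected set of pins may be counted as a single pin.
\end{lemma}

Planar graphs and the family of \cite{lmc} therefore remain tractable for $k=O(\log N)$.

The randomized Exponential Time Hypothesis (rETH) states that for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$. By \cite{ipz}, it implies the same statement, with another constant $\delta_0>0$, for the size of a maximum independent set in an $n$-vertex graph.

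\begin{theorem}\label{th:eth}
Assume rETH, and fix $\beta>0$ with $e^\beta$ rational. Consider planar zero-field models with $J_e=-\beta$ on every edge and with $k$ spins pinned to $+1$. Consider any one of the following tasks:
\begin{enumerate}
\item[(a)] sampling within total variation distance $1/4$ of $\mathbb P(\cdot\mid S)$;
\item[(b)] estimating $Z_{|S}$ within a factor of $2$;
\item[(c)] MAP.
\end{enumerate}
For every $d$ there is a $\delta>0$ such that the task has no randomized algorithm with running time $O(2^{\delta k}N^d)$. Moreover, for every function $\lambda(N)\to\infty$, it has no randomized polynomial-time algorithm on the instances with $k\le\lambda(N)\log_2N$.
\end{theorem}

\begin{proof}
Given a graph $H$ on $n$ vertices, let
\[
f(y)=\sum_i\mathbf 1[y_i=-1]+2\sum_{\{i,j\}\in E(H)}\mathbf 1[y_i=y_j=1].
\]
Then $n-\min f$ is the size of a maximum independent set of $H$. Fix a constant $g\ge3$ and apply Theorem~\ref{th:planarize} with $b=\lceil n/g\rceil$. We obtain a planar energy $\E$ with $N_0$ spins, $E_0$ edges and $k\le72gn$ pins, whose minimum determines $\min f$. A pin of value $-1$ can be changed to $+1$ by negating the costs of its edges, which shifts $\E$ by a known constant. So assume that all pins are $+1$.

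\smallskip\noindent\textbf{Uniform couplings for (c).}
Replace each edge $e$ by $|c_e|$ parallel paths with coupling $-\beta$ on every edge. Use paths of length two if $c_e>0$ and of length three if $c_e<0$. The best weight of a path of length two drops by the factor $e^{-2\beta}$ when its ends differ. For length three it drops by the same factor when its ends agree. Maximizing over the new spins leaves a constant times $e^{-2\beta\E(X)}$, so MAP minimizes $\E$.

\smallskip\noindent\textbf{Uniform couplings for (a) and (b).}
Summing over the inner spins of a path of length $\ell$ leaves the coupling $\operatorname{artanh}((-\tanh\beta)^\ell)$ between its ends. This is a positive constant for $\ell=2$ and a negative constant for $\ell=3$, and both have absolute value less than $\beta$.

Take an integer $R=O(N_0+E_0)$ with $R>4\beta E_0+2N_0+10$. Replace each edge $e$ by $O(R|c_e|)$ parallel paths whose total coupling is within $\beta$ of $Rc_e/2$. After summing over the new spins, $X$ has weight
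\[
A\exp\bigl(-R\,\E(X)+\theta(X)\bigr),\qquad|\theta(X)|\le2\beta E_0,
\]
where $A$ is known. Since $\E$ is integer-valued, the configurations that do not minimize it have total probability at most $2^{N_0}e^{-R+4\beta E_0}<e^{-10}$. So a sampler as in (a) finds $\min\E$ with probability greater than $2/3$. Also
\[
\bigl|\log(Z_{|S}/A)+R\min\E\bigr|\le2\beta E_0+N_0<R/2-1,
\]
so an estimate as in (b) determines $\min\E$ by rounding.

\smallskip\noindent\textbf{Running time.}
In both cases the graph is simple and planar. Its size $N$ and its construction time are at most $2^{Cn/g}\poly(n)$, for a constant $C\ge1$ independent of $g$. Add isolated vertices, if necessary, so that $N\ge2^{n/g}$.

An $O(2^{\delta k}N^d)$ algorithm with $d\ge1$ would find the size of a maximum independent set in time
\[
2^{(72\delta g+Cd/g)n}\poly(n).
\]
Choosing $g$ large and then $\delta$ small makes the exponent less than $\delta_0n/2$, contrary to rETH.

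For the last statement, note that $k\le72g^2\log_2N$. For each fixed $g$, this is at most $\lambda(N)\log_2N$ once $n$ is large. An $O(N^d)$ algorithm on such instances would give time $2^{Cdn/g}\poly(n)$, again contrary to rETH when $g$ is large.
\end{proof}

\begin{remark}
The theorem also holds with $k$ equal positive fields in place of the pins. Turning a marked spin from $-1$ to $+1$ multiplies the weight by at least $e^{2\mu-2\beta N}$. For a field $\mu\ge(\beta+1)N$, the model is therefore within $o(1)$ of $\mathbb P(\cdot\mid S)$ in total variation, has the same MAP configurations, and has partition function $(1+o(1))e^{\mu k}Z_{|S}$.

If couplings of size $\poly(N)$ are allowed, the theorem holds on square grids. A planar graph is a minor of a grid of polynomial size, and such a minor can be found in polynomial time \cite{tt}. Give cost zero to deleted edges and a large positive cost to contracted edges, pin one site for each pin, and scale all costs by a large factor.
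\end{remark}

\begin{corollary}\label{cor:minor}
Assume rETH. Let $\mathcal G$ be a minor-closed family on which zero-field inference takes polynomial time for arbitrary couplings. Exactly one of the following holds.
\begin{enumerate}
\item $\mathcal G$ has bounded treewidth, and inference and sampling take polynomial time with any number of pins and fields.
\item Inference and sampling take polynomial time with $O(\log N)$ pins and fields. With $\lambda(N)\log N$ of them, for any $\lambda(N)\to\infty$, even the approximate tasks (a) and (b) do not.
\end{enumerate}
\end{corollary}

\begin{proof}
Graphs that exclude a fixed planar minor have bounded treewidth \cite{rs}. So if $\mathcal G$ omits a planar graph, the junction tree algorithm gives the first case. Otherwise $\mathcal G$ contains all planar graphs, and Lemma~\ref{lem:upper} and Theorem~\ref{th:eth} give the second.
\end{proof}

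The $K_5$-minor-free graphs of \cite{lmc} fall in the second case.

\section{Application: the optimal base for exact inference}\label{sec:exact}

Exact values allow interpolation, and hence negative and complex weights. The walls of subsection~\ref{sec:walls} can then cross one another, and one pin per variable suffices. The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT on $n$ variables cannot be solved in time $O((2-\varepsilon)^n)$.

\begin{theorem}\label{th:seth}
Fix $J\ne0$ with $e^J$ rational. Counting the satisfying assignments of a CNF formula on $n$ variables reduces in polynomial time to computing $Z_{|S}$ for polynomially many planar zero-field models with all couplings equal to $J$ and with $n+1$ spins pinned to $+1$. Hence, under SETH, $Z_{|S}$ cannot be computed in time $(2-\varepsilon)^k\poly(N)$ for any $\varepsilon>0$.
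\end{theorem}

\begin{proof}
Let $\varphi$ be the formula, with $\#\varphi$ satisfying assignments. We may assume that every variable occurs in it.

\smallskip\noindent\textbf{1. A network for the formula.}
Encode an assignment by $s\in\{\pm1\}^n$, so that each literal $\ell$ is $s_j$ or $-s_j$ and is true when it equals $1$. The indicator of $\varphi$ is
\begin{equation}\label{eq:cnf}
\prod_{\text{clauses }C}\Bigl(1-\prod_{\ell\in C}\bigl(\tfrac12-\tfrac12\ell\bigr)\Bigr).
\end{equation}
Represent sums by parallel composition and products by series composition. This gives a planar acyclic graph with one source and one sink. Its edges have multiplicative weights in $\{\pm1,\pm\frac12\}$, and some edges also carry a label $s_j$. Insert edges of weight $1$ to make all degrees at most three, and add a return edge of weight $1$ from the sink to the source.

The result is a network without ports. Its nonempty routings are the directed cycles through the return edge, and they correspond to the terms in the expansion of \eqref{eq:cnf}. Averaging over $s$ keeps exactly the terms in which every label occurs an even number of times. The total weight of routings with this property, including the empty routing, is therefore $1+2^{-n}\#\varphi$.

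At each vertex of degree three, multiply the weights of the edges $e_1,e_2$ of \eqref{eq:defect} by an indeterminate $t$, and the weight of $e_0$ by $t^{-1}$. Every even subgraph acquires a nonnegative power of $t$. Setting $t=0$ keeps exactly the routings.

\smallskip\noindent\textbf{2. Labels become winding parities.}
Choose points $z_1,\dots,z_n$ in the outer face. Redraw each edge labelled $s_j$ with a thin detour that follows a curve to the vicinity of $z_j$, goes once around a small circle centered at $z_j$, and returns along the other side of the same curve. Use distinct radii, and put the curves in general position.

A ray from $z_j$ to infinity now crosses an even subgraph an even number of times exactly when the subgraph contains an even number of labels $s_j$. Every crossing in the drawing involves a doubled curve, so the crossings come in pairs formed by the same edges. In particular, every subgraph has an even number of self-crossings.

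\smallskip\noindent\textbf{3. Removing the crossings.}
Replace each of the $\chi$ crossings by a small $4$-cycle, with one of the four incident edge pieces attached at each vertex. Give the cycle edges weight $\mathrm i=\sqrt{-1}$, and multiply the weight of each attached piece by $\mathrm i$. An even set of attached pieces has two completions inside the cycle. The sum over them gives the following factors.
\[
\begin{array}{l|cccc}
\text{pieces used}&\text{none}&\text{two adjacent}&\text{two opposite}&\text{all four}\\\hline
\text{factor}&1+\mathrm i^4=2&\mathrm i^2(\mathrm i+\mathrm i^3)=0&\mathrm i^2\cdot2\mathrm i^2=2&\mathrm i^4\cdot2\mathrm i^2=-2
\end{array}
\]
So walls pass straight through each crossing. The weight is multiplied by $2^\chi$ and by a sign for each self-crossing, and these signs cancel by step 2. The weight of each original edge is placed on one of its pieces.

Put spins on the faces of the resulting plane graph. Pin to $+1$ the outer face and the $n$ faces containing the points $z_j$. By steps 1 and 2, the total weight of the wall sets compatible with these pins, evaluated at $t=0$, is
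\begin{equation}\label{eq:count}
2^\chi\bigl(1+2^{-n}\#\varphi\bigr).
\end{equation}

\smallskip\noindent\textbf{4. Interpolation.}
The number $r$ of distinct edge weights is bounded by an absolute constant. Replace them by indeterminates $y_1,\dots,y_r$. The total weight becomes a polynomial $\Phi(y_1,\dots,y_r)$ whose degree is at most the number $E_0$ of edges.

In the dual graph, replace each edge of weight $y_j$ by a path of length $\ell_j\in\{2,\dots,E_0+2\}$ with coupling $J$ on every edge. Let $\tau=\tanh J$. Summing over the inner spins of a path of length $\ell$ with ends $v,w$ gives $2^{\ell-1}(\cosh J)^\ell(1+\tau^\ell x_vx_w)$. For this simple planar graph, $Z_{|S}$ is thus a known nonzero multiple of $\Phi$ at the point
\[
y_j=\frac{1-\tau^{\ell_j}}{1+\tau^{\ell_j}},\qquad j=1,\dots,r .
\]
Distinct lengths give distinct rational values, since $0<|\tau|<1$. So $(E_0+1)^r$ evaluations determine $\Phi$ in polynomial time. Substituting the true weights and taking the constant term in $t$ gives \eqref{eq:count}, and hence $\#\varphi$.
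\end{proof}

For $J>0$ these instances have a fully polynomial randomized approximation scheme \cite{js}. This is why Theorem~\ref{th:eth} requires a different construction.

\section{Conclusion}\label{sec:concl}

Under rETH, the tractability of planar and $K_5$-minor-free zero-field Ising models survives $O(\log N)$ arbitrarily placed observations or fields, and no more. Allowing approximation does not move this threshold. Under SETH, exact inference requires the full factor $2^k$. The first result comes from a planar gadget that realizes any function of $b$ boundary spins with $O(b)$ pins. The second comes from a wall that evaluates a formula by winding around the pins.

\appendix

\section*{Proof for Lemma~\ref{lem:upper}}

Components can be treated separately, so let $G$ be connected and fix a spanning tree. Let $U$ be the set of pinned vertices and vertices with a nonzero field. The weight, including the indicator of the condition, has the form
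\[
\W_0(X)\prod_{v\in U}(a_v+b_vx_v),
\]
where $\W_0$ is the zero-field weight. Prescribe the product $x_vx_w$ on each edge $\{v,w\}$ of some set $Q$ of tree edges. We compute the total weight of the configurations that obey these prescriptions. The case $Q=\varnothing$ is inference.

Expand the product over $U$ into $2^{|U|}$ monomials $\prod_{v\in A}x_v$. Those with $|A|$ odd contribute zero, by the symmetry $X\mapsto-X$. For $|A|$ even, let $P_A$ be the set of tree edges whose vertices of odd degree are exactly $A$. Then $\prod_{v\in A}x_v=(-1)^{\nu(X)}$, where $\nu(X)$ counts the edges of $P_A$ with unequal ends. Let $\rho(X)$ count the violated prescriptions.

The sum we need is the value at $(y,z)=(0,-1)$ of the polynomial
\[
\sum_X\W_0(X)\,y^{\rho(X)}z^{\nu(X)},
\]
which has degree less than $N$ in each variable. For $y,z>0$, its value is a known multiple of a zero-field partition function on $G$ with modified couplings. Evaluating it for $y,z\in\{1,4,\dots,N^2\}$ keeps the numbers $e^{J_e}$ rational and determines the polynomial.

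To sample, draw the products $x_vx_w$ on the tree edges one at a time, using these totals to compute the conditional probabilities. This determines a pair $\{X,-X\}$. Choose one of the two in proportion to its weight.

Finally, suppose the pins form connected sets. Choose the spanning tree to contain a spanning tree of each set, put those edges into $Q$ from the start, and keep one pin of each set in $U$. \qed

\section*{Future Work}

Two questions are not settled here.
\begin{enumerate}
\item The instances in Theorem~\ref{th:eth} have size exponential in a small multiple of $k$. When $N$ is polynomial in $k$, the same proof with $b=\lceil\log_2n\rceil$ excludes only time $2^{o(\sqrt{k\log N})}\poly(N)$. We do not know whether sampling is possible in time $N^{O(\sqrt k)}$. For exact inference, Theorem~\ref{th:seth} rules this out under SETH.
\item The proof of Theorem~\ref{th:eth} uses large couplings or large degrees. We do not know the threshold for sampling when degrees and couplings are both bounded.
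\end{enumerate}

\end{document}
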